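\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}

\title{Telling Disjunctions from Coin Tosses\\ in an Arbitrary Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take the disjunction of $k$ uniformly chosen columns of an $m\times n$ binary matrix, where $k=n^{1-\beta}$ and $1/2<\beta<1$. We give a randomised polynomial-time algorithm that distinguishes it from $m$ fair coin tosses, with vanishing error, for \emph{every} matrix with
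$m\ge(1+\delta)k\ln(n/k^2)/\ln^2 2$. Sharp thresholds for this detection problem were previously known only for random designs. The constant cannot be improved. For $\beta\le\beta_0=1/(2-\ln 2)\approx0.765$ this is unconditional. For larger $\beta$ it holds against polynomials of degree up to a small multiple of $k\ln n$, once a vanishing fraction of the column sets is discarded. In particular, when $\beta<\beta_0$ the disjunctions of every almost separable matrix can be recognised efficiently, while for $\beta>\beta_0$ some almost separable matrices hide from all such polynomials.
\end{abstract}

\section{Introduction}

Let $\mat A$ be an $m\times n$ binary matrix whose columns have supports $S_1,\dots,S_n$. The \emph{disjunction} of a set $\K$ of columns is $S(\K)=\bigcup_{i\in\K}S_i$. In nonadaptive group testing the rows are tests, $\K$ is the set of defective items, and $S(\K)$ is the set of positive tests; see \cite{AJS} for a survey.

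Aldridge, Baldassini and Gunderson \cite{ABG} call $\mat A$ \emph{$\epsilon$-almost $k$-separable} if all but an $\epsilon$ fraction of the $k$-sets have a disjunction shared with no other $k$-set. They showed that $O(k\log n)$ rows suffice, and asked how close one can get to the counting bound $\log_2\binom nk$. After progress by Scarlett and Cevher \cite{SC}, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL1,CGHL2} found the optimal leading constant. For $k=n^{1-\beta}$ the counting bound is met to first order exactly when $\beta\ge1/(1+\ln2)$.

A matrix near the counting bound must get almost a full bit from each row, so its outcomes must resemble independent fair coins. It is natural to ask how good the resemblance can be. Truong, Aldridge and Scarlett \cite{TAS} introduced the corresponding \emph{detection} problem: given $\mat A$ and a set $z$ of rows, decide whether $z$ is the disjunction of a random $k$-set or was produced by tossing coins. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite{CGHWZ} found sharp thresholds for versions of this problem on two random designs, and used them as evidence that sparse group testing has a computationally hard phase.

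These results rely on the columns being independent. They leave open whether a carefully structured matrix could hide its disjunctions for much longer than a random one.

Our main result (Theorem \ref{main}) is that it cannot. Suppose $1/2<\beta<1$, and put
\begin{equation}\label{mstar}
 M^*(n,k)=\frac{k\ln(n/k^2)}{\ln^2 2}.
\end{equation}
A single polynomial-time algorithm solves the detection problem for every matrix with $m\ge(1+\delta)M^*$. No regularity, expansion or randomness is assumed. More generally, the algorithm succeeds whenever a simple index of the column weights is polynomially large, however the columns overlap. The statement is similar in spirit to that of Guruswami, Kothari and Manohar \cite{GKM}, who showed that semirandom constraint satisfaction problems are about as easy to refute as random ones. Our methods are different, and here the leading constant is preserved.

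Theorem \ref{hide} gives a converse for random matrices with small index. In Section \ref{gtsec} we combine the two results. The largest number of asymptotically fair and independent bits that a matrix can produce is
\[
 (1+o(1))\min\Big\{\log_2\binom nk,\ M^*(n,k)\Big\}.
\]
The second term is the smaller when $\beta<\beta_0=1/(2-\ln2)$, and then no algorithm, of any running time, has a better threshold over all matrices than ours. When $\beta>\beta_0$ we prove optimality only against low-degree polynomials, in the sense of Definition \ref{defhide}.

\section{Recognising disjunctions}\label{recsec}

Throughout, $\beta\in(1/2,1)$ is fixed, $k=\lceil n^{1-\beta}\rceil$, and $n\to\infty$. The set $\K$ is a uniformly random $k$-set of columns. We identify a set $z$ of rows with its indicator vector $(z_j)$.

Biased coins cost us nothing extra, so we allow them. Fix $\gamma>0$, and let $Q$ be the law of a random set containing each row $j$ independently with probability $p_j\in[\gamma,1-\gamma]$. The $p_j$ are rational and form part of the input. By \emph{fair coins} we mean that every $p_j$ is $1/2$.

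\begin{definition}
A test \emph{recognises} $\mat A$ if it accepts $S(\K)$ with probability $1-o(1)$, and accepts $z\sim Q$ with probability $o(1)$.
\end{definition}

If running time is ignored, counting gives a test for every matrix.

\begin{theorem}\label{counting}
For fair coins, if $m-\log_2\binom nk\to\infty$ then some test recognises $\mat A$.
\end{theorem}

\begin{proof}
Accept precisely the disjunctions of $k$-sets. They have total $Q$-probability at most $2^{-m}\binom nk$.
\end{proof}

This test requires the solution of a set cover problem. An efficient test for every matrix follows from Littlestone's Winnow algorithm \cite{littlestone}. It predicts the outcomes one at a time, making $O(k\log n)$ mistakes on any disjunction and about $m/2$ on fair coins. So it works once $m\ge Ck\ln n$ for a sufficiently large constant $C$.

The sharper tests known for random matrices count \emph{covered} columns, that is, those with $S_i\subseteq z$. Truong et al.\ \cite{TAS} count all of them, and Coja-Oghlan et al.\ \cite{CGHWZ} improve on this for Bernoulli matrices by counting only those of large weight. (In \cite{CGHWZ} the negative tests and their items are removed and the dimensions of what remains are fixed. The constant-column problem studied there is therefore not the same as ours.)

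The heuristic behind these tests is as follows. Under $Q$, column $i$ is covered with probability
\[
 Q_i=\prod_{j\in S_i}p_j ,
\]
which is $2^{-|S_i|}$ for fair coins. Take a family of columns with $Q_i\approx k/(nu)$, where $u\le1$, and suppose that about $\kappa$ of them lie in $\K$. About $\kappa/u$ of them are covered by chance. If this number were Poisson, the extra $\kappa$ would be visible as soon as $\kappa\gg\sqrt{\kappa/u}$, that is, $\kappa u\gg1$. This suggests the following quantity.

\begin{definition}
The \emph{index} of $\mat A$ is
\[
 \Lambda(\mat A)=\frac kn\sum_{i}\min\Big\{1,\frac{k}{nQ_i}\Big\}.
\]
\end{definition}

For a general matrix the Poisson assumption is false. Covered columns can arrive in large clumps, and their number can have variance far greater than its mean.

\section{Arbitrary matrices}\label{mainsec}

Our main result says that the conclusion of the heuristic holds even so.

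\begin{theorem}\label{main}
There is a randomised polynomial-time algorithm, with input $\mat A$, $k$, $(p_j)$ and $z$, that has the following property. Fix $\beta\in(1/2,1)$ and $\gamma,\delta>0$, and let $k=\lceil n^{1-\beta}\rceil$ and $p_j\in[\gamma,1-\gamma]$. Then the algorithm recognises every matrix $\mat A$ for which either
\begin{enumerate}
\item[(a)] $\Lambda(\mat A)\ge n^\delta$, or
\item[(b)] $\sum_{j=1}^m\ln p_j\,\ln(1-p_j)\ge(1+\delta)k\ln(n/k^2)$.
\end{enumerate}
The error probabilities tend to zero uniformly over these matrices. For fair coins, condition (b) is $m\ge(1+\delta)M^*(n,k)$.
\end{theorem}

For the converse we use the low-degree framework, as in \cite{CGHWZ}. The coefficients of our polynomials may depend on $\mat A$ in an arbitrary way.

\begin{definition}\label{defhide}
Let $Q$ be fair coins. A sequence of matrices is \emph{$d$-hiding} if there is a family $\mathcal T$, containing a $1-o(1)$ fraction of the $k$-sets, such that
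\[
 \big|\,\E[F(S(\K))\mid\K\in\mathcal T]-\E_QF\,\big|\le o(1)\sqrt{\Var_QF}
\]
uniformly over real polynomials $F(z_1,\dots,z_m)$ of degree at most $d$. It is \emph{almost uniform} if the law of $S(\K)$ is within total variation distance $o(1)$ of $Q$.
\end{definition}

Every function of $z$ is a polynomial of degree at most $m$, so $m$-hiding matrices are almost uniform. No test recognises an almost uniform matrix.

Given a random nonnegative integer $V$, let $\mat A_V$ be the random matrix with independent columns in which column $i$ takes a copy $V_i$ of $V$, throws $V_i$ balls independently and uniformly at the $m$ rows, and has the occupied rows as its support.

\begin{theorem}\label{hide}
Fix $\beta\in(1/2,1)$ and $\delta>0$. Let $m=\Theta(k\ln n)$ and $w=(m\ln2)/k$. Suppose that $V\le\ln^2n$ has mean $w$ and variance $(1+o(1))w$, and that
\begin{equation}\label{smallindex}
 k\,\E\min\Big\{1,\frac kn2^V\Big\}\le n^{-\delta}.
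\end{equation}
Then there is a constant $c>0$ such that $\mat A_V$ is $(ck\ln n)$-hiding with probability $1-o(1)$. If also $m\le(1-\delta)\log_2\binom nk$, then $\mat A_V$ is almost uniform with probability $1-o(1)$.
\end{theorem}

The left side of \eqref{smallindex} is the index computed from the law of $V$. The conditions on the mean and variance give the number of positive tests the right distribution. The proof is a second moment calculation, and is in Appendix \ref{apphide}.

\section{Proof of main result}\label{proofsec}

The algorithm splits the rows into two sets $I$ and $J$, and uses the outcomes in $I$ to bet on each outcome in $J$. The evidence for row $j$ consists of the columns through $j$ whose other rows are all positive. We measure it by the size of a largest fractional packing of these columns. Unlike their number, this is concentrated in every matrix. Replacing a count by a packing for this purpose goes back at least to Bollob\'as \cite{bollobas}. A defective column through $j$ typically enlarges the packing unless pairs of rows are strongly correlated, and in that case a linear bet works instead.

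Write $L=\ln n$ and $W=\lceil L^2\rceil$. We use $x\lesssim y$ for $x\le n^{o(1)}y$, and `whp' for `with probability $1-o(1)$', both uniformly over matrices. Norms are Euclidean.

Since $k^2/n\to0$, we may replace $\K$ by $k$ independent uniform \emph{draws} of a column. Let their supports be $X_1,\dots,X_k$, and put
\[
 Z=\bigcup_lX_l,\qquad Z^l=\bigcup_{h\ne l}X_h,\qquad R_l=Z\setminus Z^l .
\]
The sets $R_l$ of \emph{private} rows are disjoint. Also put
\[
 q_j=\Pr(j\in X_1),\qquad \pi_j=\Pr(j\in Z)=1-(1-q_j)^k .
\]

We need two standard facts about a function $Y$ of independent variables. Let $Y_l$ be any function not involving the $l$th variable, and let $Y_l'$ be $Y$ with that variable resampled. The Efron--Stein inequality \cite[Chapter 3]{BLM} says that $\Var Y$ is at most each of $\sum_l\E(Y-Y_l)^2$ and $\sum_l\E(Y-Y_l')_+^2$. McDiarmid and Reed \cite{MR} proved that if $Y\ge0$, $0\le Y-Y_l\le1$ and $\sum_l(Y-Y_l)\le aY$ with $a\ge1$, then
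\begin{equation}\label{MRineq}
 \Pr(|Y-\E Y|\ge t)\le2\exp\Big(-\frac{t^2}{2a(\E Y+t)}\Big).
\end{equation}

We first dispose of matrices that fail to look random for simple reasons.

\begin{lemma}\label{reduce}
In polynomial time we can either find an efficient test that recognises $\mat A$, or delete fewer than $nL/k$ columns and fewer than $\sqrt L$ rows so that, for draws from the remaining matrix,
\begin{equation}\label{reduced}
 \max_i|S_i|\le W,\qquad \max_jq_j\le\sqrt L/k,\qquad \|\pi-p\|\le W .
\end{equation}
In the second case, an efficient test for the remaining matrix gives one for $\mat A$.
\end{lemma}

\begin{proof}
Call a column \emph{heavy} if its weight exceeds $W$. We accept whenever a heavy column is covered. Under $Q$ this has probability at most $n(1-\gamma)^W=o(1)$. If there are at least $nL/k$ heavy columns, then whp one is drawn and we are done. Otherwise delete them. If a heavy column is drawn we have already accepted, and given that none is drawn the draws are independent and uniform on the other columns. So it is enough to treat those columns.

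Next suppose that $kq_j>\sqrt L$ for at least $\sqrt L$ rows. Choose $\lceil\sqrt L\rceil$ of them, and accept if all lie in $z$. Each is missed by $Z$ with probability at most $\ee^{-\sqrt L}$, so $Z$ is accepted whp, while under $Q$ we accept with probability at most $(1-\gamma)^{\sqrt L}$. If there are fewer such rows, delete them.

Finally, let $x=\pi-p$ and suppose $\|x\|>W$. The statistic $\sum_jx_j(z_j-p_j)$ has mean $0$ and variance at most $\|x\|^2$ under $Q$. At $z=Z$ it has mean $\|x\|^2$, and variance at most
$\E\sum_l(\sum_{j\in R_l}x_j)^2\le W\|x\|^2$. By Chebyshev's inequality, comparing it with $\|x\|^2/2$ recognises the matrix.
\end{proof}

From now on we work with the remaining matrix and assume \eqref{reduced}. We keep the original value of $n$ in the formula for its index.

\begin{lemma}\label{index}
Under either hypothesis of Theorem \ref{main}, the remaining matrix has index at least $n^\eta$, for some $\eta=\eta(\beta,\delta)>0$ and all large $n$.
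\end{lemma}

\begin{proof}
Deleting the columns lowers the index by less than $L$. Deleting the rows multiplies each $Q_i$ by at most $\gamma^{-\sqrt L}=n^{o(1)}$. This deals with (a).

Assume (b). All but $L^2W^2$ remaining rows have $|\pi_j-p_j|\le1/L$, and for these rows $kq_j=-(1+o(1))\ln(1-p_j)$. The deleted and exceptional rows contribute $o(k)$ to the sum in (b). Hence the average of $\ln(1/Q_i)$ over the remaining columns is
\[
 \sum_jq_j\ln(1/p_j)\ge(1+\delta-o(1))\ln(n/k^2).
\]
As $\ln(1/Q_i)\le W\ln(1/\gamma)$ for every $i$, a fraction $n^{-o(1)}$ of the columns have $Q_i\le(k^2/n)^{1+\delta/2}$. The index is therefore $\gtrsim\min\{k,(n/k^2)^{\delta/2}\}$.
\end{proof}

\begin{lemma}\label{family}
In polynomial time we can find a partition $I\cup J$ of the rows, a set $\F$ of columns and a number $T$ with the following properties. Each column of $\F$ meets $I$, and meets $J$ in exactly one row. If $\kappa$ is the expected number of draws from $\F$, and $N(z)$ is the number of $i\in\F$ with $S_i\cap I\subseteq z$, then
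\begin{equation}\label{kappaT}
 \E_QN=o(T),\qquad \kappa\gtrsim n^\eta,\qquad \kappa^2\gtrsim n^\eta T .
\end{equation}
\end{lemma}

\begin{proof}
The numbers $\min\{1,k/(nQ_i)\}$ lie in $[k/n,1]$. Divide the columns into $O(L)$ classes on which they lie in a dyadic interval $[u,2u)$, and let $\F_0$ be the class that maximises $u|\F_0|$. Then $uk|\F_0|/n\gtrsim n^\eta$, and in particular $ku\ge1$. Columns of $\F_0$ have $Q_i\le k/(nu)\le k^2/n<\gamma$, so they have weight at least $2$.

If each row is put in $J$ independently with probability $1/W$, each such column meets $J$ exactly once with probability at least $1/(\ee W)$. The method of conditional expectations finds a $J$ for which the set $\F$ of these columns has size at least $|\F_0|/(\ee W)$. Now $\kappa\ge k|\F|/n$, so $\kappa\ge\kappa u\gtrsim n^\eta$ and
\[
 \E_QN\le\frac{|\F|k}{nu\gamma}\le\frac{\kappa}{u\gamma}.
\]
Take $T=L\kappa/u$.
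\end{proof}

For $j\in J$, let $\F_j$ consist of the sets $S_i\cap I$ with $i\in\F$ and $j\in S_i$. A \emph{fractional packing} in $z$ gives nonnegative weights to the sets of $\F_j$ contained in $z$, in such a way that each row has \emph{load} at most $1$. The load of a row is the total weight of the sets containing it.

Let $f_j(z)$ be the largest total weight of a fractional packing; this is the value of a linear program. Fix an optimal packing for each $j$ and $z$, and let $r_{aj}(z)$ be its load on row $a\in I$. Put $\Sigma(z)=\sum_jf_j(z)$. The functions $f_j$ are increasing, and
\begin{equation}\label{loads}
 \Sigma(z)\le N(z),\qquad \sum_ar_{aj}(z)^2\le\sum_ar_{aj}(z)\le Wf_j(z).
\end{equation}

Call sets of rows $B_1,B_2,\dots$ \emph{admissible} if they are disjoint and each has size at most $W$. Removing $B_l$ from $z$ destroys weight at most $\sum_{a\in B_l\cap I}r_{aj}(z)$. So for admissible sets,
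\begin{equation}\label{selfbound}
 0\le f_j(z)-f_j(z\setminus B_l)\le W,\qquad
 \sum_l\big(f_j(z)-f_j(z\setminus B_l)\big)\le Wf_j(z).
\end{equation}

To centre $f_j$, the algorithm simulates an independent copy $Z'$ of $Z$. It sets $c_j=f_j(Z')$ if $f_j(Z')\ge W^5$, and $c_j=0$ otherwise.

\begin{lemma}\label{centre}
Whp, $\sum_j(f_j(Z)-c_j)^2\le3W^5\,\Sigma(Z)$.
\end{lemma}

\begin{proof}
Let $\mu_j=\E f_j(Z)$ and $t_j=W^2\sqrt{\mu_j}+W^4$, so that $t_j^2\ge W^4(\mu_j+t_j)/2$. By \eqref{selfbound} we may apply \eqref{MRineq} to $f_j(Z)/W$ with $a=W$. This gives
\[
 \Pr\big(|f_j(Z)-\mu_j|\ge t_j\big)\le2\ee^{-W^2/4}.
\]
At most $n$ of the families $\F_j$ are nonempty. So whp both $f_j(Z)$ and $f_j(Z')$ are within $t_j$ of $\mu_j$ for every $j$.

Suppose this holds and $n$ is large. If $c_j>0$, then $\mu_j\ge W^5/2$, and so $t_j\le2W^2\sqrt{\mu_j}\le\mu_j/2$. Hence $(f_j(Z)-c_j)^2\le16W^4\mu_j\le32W^4f_j(Z)$. If $c_j=0$, then $\mu_j\le2W^5$ and $f_j(Z)\le3W^5$. In both cases $(f_j(Z)-c_j)^2\le3W^5f_j(Z)$.
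\end{proof}

We can now state the test. For $a\in I$ and $j\in J$, let $\rho_{aj}$ be the probability that a draw lies in $\F$ and contains both $a$ and $j$, and write $\|\rho\|^2=\sum_{a,j}\rho_{aj}^2$. Define two vectors indexed by $J$:
\[
 \psi^{\rm lin}_j(z)=\sum_{a\in I}\rho_{aj}(z_a-\pi_a),\qquad
 \psi^{\rm pack}_j(z)=f_j(z)-c_j .
\]
\emph{We accept $z$ if $N(z)>T$, or if}
\begin{equation}\label{test}
 \sum_{j\in J}(z_j-p_j)\psi_j(z)>L\|\psi(z)\|
\end{equation}
\emph{for at least one of $\psi=\psi^{\rm lin}$ and $\psi=\psi^{\rm pack}$.}

At $z=Z$, the terms on the left of \eqref{test} depend on one another in a way that we cannot describe. The next step separates out the part caused by a single draw affecting both factors of a term. Put
\[
 \xi_{lj}=\ind[j\in X_l]-q_j,\qquad
 v_{lj}=(1-q_j)^{k-l}\,\ind[j\notin X_1\cup\dots\cup X_{l-1}].
\]
Revealing the draws in order gives the telescoping identity $Z_j-\pi_j=\sum_lv_{lj}\xi_{lj}$. With $\Delta_{lj}=\psi_j(Z)-\psi_j(Z^l)$, it follows that
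\begin{equation}\label{decomp}
 \sum_{j\in J}(Z_j-\pi_j)\psi_j(Z)=G-D+U(\psi),
\end{equation}
where
\begin{gather*}
 G=\sum_l\sum_{j\in X_l\cap J}v_{lj}\Delta_{lj},\qquad
 D=\sum_l\sum_{j\in J}v_{lj}q_j\Delta_{lj},\\
 U(\psi)=\sum_l\sum_{j\in J}v_{lj}\xi_{lj}\psi_j(Z^l).
\end{gather*}
We shall see that $G$ is large and the other two terms are small.

The following lemma is a discrete analogue of the variance bound for Skorokhod integrals. Similar leave-two-out arguments appear in the study of stable learning algorithms \cite{BKZ}.

\begin{lemma}\label{noise}
Suppose that a map $\phi$ from sets of rows to $\mathbb R^J$ satisfies
\[
 \|\phi(z)\|^2\le C\quad\text{and}\quad\sum_l\|\phi(z)-\phi(z\setminus B_l)\|^2\le C
\]
for every $z$ and all admissible sets $B_l$. Then $\E\,U(\phi)^2\le5W\sqrt L\,C$.
\end{lemma}

\begin{proof}
Write $U(\phi)=\sum_lU_l$, with $U_l=\sum_jv_{lj}\xi_{lj}\phi_j(Z^l)$. For $h\ne l$, a superscript $h$ means that $X_h$ is replaced by the empty set. Both $U_l$ and $U_l^h$ have mean zero given all the draws except the $l$th, and $U_l^h$ does not involve the $h$th draw. Therefore
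$\E\,U_lU_h=\E(U_l-U_l^h)(U_h-U_h^l)$, and so
\begin{equation}\label{twoout}
 \E\,U(\phi)^2\le\sum_l\Big(\E\,U_l^2+\sum_{h\ne l}\E(U_l-U_l^h)^2\Big).
\end{equation}

For any fixed vector $x$, Cauchy--Schwarz and \eqref{reduced} give
\begin{equation}\label{linear}
 \E\Big(\sum_jx_j\xi_{lj}\Big)^2\le\E\Big(\sum_{j\in X_l\cap J}x_j\Big)^2\le\frac{W\sqrt L}{k}\|x\|^2 .
\end{equation}
The coefficients of the $\xi_{lj}$ in $U_l$ do not involve the $l$th draw, and have squared norm at most $C$. The coefficients in $U_l-U_l^h$ are
\[
 (v_{lj}-v^h_{lj})\,\phi_j(Z^l)+v^h_{lj}\big(\phi_j(Z^l)-\phi_j(Z^{lh})\big).
\]
For given $l$ and $j$, at most one $h$ has $v_{lj}\ne v_{lj}^h$. The sets $Z^l\setminus Z^{lh}$, for $h\ne l$, are admissible. So the squared norms of these coefficient vectors, summed over $h$, total at most $4C$. Applying \eqref{linear} conditionally, each of the $k$ brackets in \eqref{twoout} is at most $5CW\sqrt L/k$.
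\end{proof}

To bound $G$ from below, we need many draws to have private rows. Put $\sigma=(1-2\sqrt L/k)^k=n^{-o(1)}$, and note that $v_{lj}\ge\sigma$ whenever $j\in R_l$.

\begin{lemma}\label{private}
Suppose that each column gives nonnegative weights, totalling at most $y$, to the subsets of its support of size one or two. Let $\bar y$ be the average of this total over the columns. Let $Y$ be the sum over $l$ of the weight that the $l$th draw gives to subsets of $R_l$. Then $\E Y\ge\sigma k\bar y$ and $\Var Y\lesssim y\,\E Y$.
\end{lemma}

\begin{proof}
A set of at most two rows is missed by the other $k-1$ draws with probability at least $\sigma$. This gives the bound on the mean.

When the $l$th draw is resampled, we lose its own contribution and the weight of any counted sets that the new column meets. That column meets the private rows of at most $W$ other draws, so $(Y-Y_l')_+\le(W+1)y$. It meets a given counted set with probability at most $2\sqrt L/k$, so $\sum_l\E(Y-Y_l')_+\le(1+2\sqrt L)\,\E Y$. Now use the Efron--Stein inequality.
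\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All the steps take polynomial time.

Let $z\sim Q$. Then $\Pr(N(z)>T)=o(1)$ by \eqref{kappaT}. Both vectors $\psi(z)$ depend on $z$ only through $z\cap I$. Given $z\cap I$ and $Z'$, the left side of \eqref{test} has mean zero and variance at most $\|\psi(z)\|^2$. So \eqref{test} holds with probability at most $L^{-2}$, and we accept with probability $o(1)$.

Now take $z=Z$. Both vectors are increasing in $z$, so every $\Delta_{lj}$ is nonnegative. By \eqref{reduced} and \eqref{decomp}, inequality \eqref{test} holds provided that
\begin{equation}\label{goal}
 G>D+|U(\psi)|+(W+L)\|\psi(Z)\| .
\end{equation}
Write $\Pi_b$ for the nearest-point projection onto the ball of radius $b$ about the origin of $\mathbb R^J$. It does not increase distances.

\medskip\noindent\emph{Case 1: $k\|\rho\|\ge n^{\eta/4}$.} Take $\psi=\psi^{\rm lin}$. For admissible sets, Cauchy--Schwarz gives
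\[
 \sum_l\|\psi(z)-\psi(z\setminus B_l)\|^2\le W\|\rho\|^2 .
\]
Since $\E\psi(Z)=0$, the Efron--Stein inequality gives $\E\|\psi(Z)\|^2\le W\|\rho\|^2$. Put $b=W\|\rho\|$. Whp $\|\psi(Z)\|\le b/2$, and then $\|\psi(Z^l)\|\le b$ for all $l$. In that event $U(\psi)=U(\Pi_b\psi)$. Lemma \ref{noise} applies to $\Pi_b\psi$ with $C=b^2$, so whp $|U(\psi)|\lesssim\|\rho\|$. As the $R_l$ are disjoint,
\[
 D\le\frac{\sqrt L}{k}\sum_{a,j}\rho_{aj}\le\frac{W\sqrt L}{k}\lesssim\|\rho\| .
\]
So whp the right side of \eqref{goal} is $\lesssim\|\rho\|$.

In Lemma \ref{private}, let a column of $\F$ through $j\in J$ give weight $\rho_{aj}$ to $\{a,j\}$ for each of its rows $a\in I$. Other columns give no weight. Then $G\ge\sigma Y$ and $\bar y=\|\rho\|^2$, and we may take $y=W\sqrt L/k$. Thus $\Var Y/(\E Y)^2\lesssim(k\|\rho\|)^{-2}\le n^{-\eta/2}$. Whp,
\[
 G\gtrsim k\|\rho\|^2\ge n^{\eta/4}\|\rho\| ,
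\]
and \eqref{goal} holds.

\medskip\noindent\emph{Case 2: $k\|\rho\|<n^{\eta/4}$.} Take $\psi=\psi^{\rm pack}$. If $\Sigma(Z)>T$, then $N(Z)>T$ and we accept. Let $\mathcal E$ be the event $\Sigma(Z)\le T$; on it, $\Sigma(Z^l)\le T$ for every $l$. We show that \eqref{goal} holds on $\mathcal E$, apart from an event of probability $o(1)$. We do not condition on $\mathcal E$, so the draws remain independent.

By Lemma \ref{centre} we may assume $\|\psi(Z)\|^2\le3W^5T$. By \eqref{selfbound}, for admissible sets,
\begin{equation}\label{packinf}
 \sum_l\|\psi(z)-\psi(z\setminus B_l)\|^2\le W^2\,\Sigma(z).
\end{equation}
Hence $\|\psi(Z^l)\|\le b:=W^3\sqrt T$ for all $l$. It follows that $U(\psi)=U(\phi)$, where
\[
 \phi(z)=\chi(z)\,\Pi_b\psi(z),\qquad \chi(z)=\min\big\{1,\,(2-\Sigma(z)/T)_+\big\}.
\]

We check the hypothesis of Lemma \ref{noise} for $\phi$, with $Z'$ held fixed. For every $z$ and all admissible sets,
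\[
 \sum_l|\chi(z)-\chi(z\setminus B_l)|\le3W .
\]
Indeed, by \eqref{selfbound} the decreases in $\Sigma$ total at most $W\Sigma(z)$, which suffices when $\Sigma(z)\le3T$. When $\Sigma(z)>3T$, each nonzero term needs a decrease of at least $\Sigma(z)/3$, so there are at most $3W$ of them. Now
\begin{multline*}
 \phi(z)-\phi(z\setminus B_l)=\chi(z)\big(\Pi_b\psi(z)-\Pi_b\psi(z\setminus B_l)\big)\\
 +\big(\chi(z)-\chi(z\setminus B_l)\big)\,\Pi_b\psi(z\setminus B_l).
\end{multline*}
Since $\chi(z)=0$ unless $\Sigma(z)\le2T$, inequality \eqref{packinf} shows that we may take $C=4W^2T+6Wb^2$. So whp $|U(\phi)|\lesssim\sqrt T$.

On $\mathcal E$ we also have $D\le W\sqrt L\,T/k$, by \eqref{selfbound}. This is $\lesssim\sqrt T$, because $k\ge\kappa\ge\sqrt T$. So the right side of \eqref{goal} is $\lesssim\sqrt T$.

It remains to bound $G$. Suppose that the $l$th draw lies in $\F$, and let $j$ be its row in $J$. Call the draw \emph{alone} if $j\in R_l$, and \emph{blocked} if
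\[
 \sum_{a\in X_l\cap I}r_{aj}(Z^l)>\frac12 .
\]
If it is not blocked, we can add weight $1/2$ on $X_l\cap I$ to the optimal packing in $Z^l$, so $\Delta_{lj}\ge1/2$. Each draw that is alone and not blocked therefore contributes at least $\sigma/2$ to $G$.

Apply Lemma \ref{private} with each column of $\F$ giving weight $1$ to its row in $J$. Since $\kappa\gtrsim n^\eta$, whp at least $\sigma\kappa/2$ draws are alone. The $l$th draw is independent of $Z^l$. So by Markov's inequality, Cauchy--Schwarz and \eqref{loads}, the expected number of blocked draws $l$ with $\Sigma(Z^l)\le T$ is at most
\[
 2\sum_l\E\Big[\ind[\Sigma(Z^l)\le T]\sum_{a,j}\rho_{aj}\,r_{aj}(Z^l)\Big]
 \le2k\|\rho\|\sqrt{WT}\lesssim n^{-\eta/4}\kappa .
\]
The last step uses \eqref{kappaT}. Whp there are fewer than $\sigma\kappa/4$ such draws. On $\mathcal E$ we then have
\[
 G\ge\sigma^2\kappa/8\gtrsim n^{\eta/2}\sqrt T ,
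\]
and \eqref{goal} holds.
\end{proof}

\section{Thresholds for nonadaptive group testing}\label{gtsec}

In this section the coins are fair. Recall $M^*$ from \eqref{mstar}. We have
\begin{equation}\label{ratio}
 \frac{M^*(n,k)}{\log_2\binom nk}\to\frac{2\beta-1}{\beta\ln2}.
\end{equation}
The limit increases from $0$ to $1/\ln2$ as $\beta$ goes from $1/2$ to $1$. It equals $1$ at $\beta_0=1/(2-\ln2)\approx0.765$.

\begin{theorem}\label{sharp}
Fix $\beta\in(1/2,1)$ and $\delta\in(0,1)$, and let $M_0=\min\{\log_2\binom nk,M^*\}$.
\begin{enumerate}
\item[(a)] If $m\le(1-\delta)M_0$, there are almost uniform $m\times n$ matrices. If $m\ge(1+\delta)M_0$, every $m\times n$ matrix is recognised by some test.
\item[(b)] If $m\le(1-\delta)M^*$, there are $(ck\ln n)$-hiding $m\times n$ matrices, for some constant $c=c(\beta,\delta)>0$. If $m\ge(1+\delta)M^*$, every $m\times n$ matrix is recognised in randomised polynomial time.
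\end{enumerate}
\end{theorem}

\begin{proof}
The statements about recognition are Theorems \ref{counting} and \ref{main}.

Hiding and almost uniformity are preserved when rows are deleted, so for the constructions we take $m$ as large as allowed. Let $w=(m\ln2)/k$, so that $w\le(1-\delta)\log_2(n/k^2)$. Put
\begin{equation}\label{Vchoice}
 V=\lfloor w\rfloor+\zeta\pm\lceil\sqrt w\rceil ,
\end{equation}
where $\zeta$ is Bernoulli with mean $w-\lfloor w\rfloor$, and the sign is fair and independent. Then $V$ has mean $w$ and variance $(1+o(1))w$, and
\[
 \frac{k^2}{n}2^V\le\Big(\frac{k^2}{n}\Big)^{\delta}n^{o(1)}=n^{-\delta(2\beta-1)+o(1)} .
\]
Theorem \ref{hide} applies, with a smaller value of $\delta$.
\end{proof}

One can view $\K\mapsto S(\K)$ as a generator with a seed of $\log_2\binom nk$ bits. Part (b) says that no choice of matrix makes this generator pseudorandom with a constant stretch factor greater than the limit in \eqref{ratio}.

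For almost separable matrices we obtain a dichotomy.

\begin{corollary}\label{sepcor}
\begin{enumerate}
\item[(a)] Fix $\beta\in(1/2,\beta_0)$ and $\epsilon<1$. The algorithm of Theorem \ref{main} recognises every $\epsilon$-almost $k$-separable matrix.
\item[(b)] Fix $\beta\in(\beta_0,1)$. For every sufficiently small $\delta>0$ there is a $c>0$ and a sequence of matrices with $(1+\delta+o(1))\log_2\binom nk$ rows that are both $o(1)$-almost $k$-separable and $(ck\ln n)$-hiding.
\end{enumerate}
\end{corollary}

For (a), almost separability gives $2^m\ge(1-\epsilon)\binom nk$. By \eqref{ratio}, $m/M^*$ is then eventually larger than a constant greater than $1$, and Theorem \ref{main} applies. Part (b) is proved in Appendix \ref{appsep}.

\section{Conclusions and further work}

For $k=n^{1-\beta}$ with $1/2<\beta<1$, we have shown that random disjunctions can be recognised efficiently in every matrix with slightly more than $k\ln(n/k^2)/\ln^22$ rows. Random matrices with concentrated column weights match this bound, unconditionally for $\beta\le\beta_0$ and in the low-degree sense for $\beta>\beta_0$.

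The low-degree statement is evidence of computational hardness and not a proof of it. It would be interesting to relate the matrices of Corollary \ref{sepcor}(b) to a standard average-case assumption.

Our algorithm detects the defective set but does not recover it. In particular, it does not answer the question in \cite{ABG} about passing from almost separability to almost disjunctness.

We have not treated $\beta\le1/2$, where sampling with and without replacement differ. Nor have we treated noisy tests. There a defective column need not be covered, and the packing would have to be built from columns that merely have a high likelihood score.

\appendix

\section{Second moment analysis of the random matrices}\label{apphide}

We use a truncated second moment, divided according to the overlap of two $k$-sets. Sums over overlaps appear in \cite{ABG,TAS}. The observation that only small overlaps matter for low-degree polynomials is taken from \cite{CGHWZ}.

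We need the local limit theorem for occupancy \cite{KSC}. Throw $\lambda M$ balls into $M$ cells, with $\lambda$ in a fixed compact subset of $(0,\infty)$, and let $Y$ be the number of occupied cells. Put $\mu=M(1-\ee^{-\lambda})$ and $\varsigma^2=M\ee^{-\lambda}(1-(1+\lambda)\ee^{-\lambda})$, and let $\varphi$ be the standard normal density. Then, uniformly in $\lambda$,
\begin{equation}\label{llt}
 \sup_{t\in\mathbb Z}\Big|\varsigma\,\Pr(Y=t)-\varphi\Big(\frac{t-\mu}{\varsigma}\Big)\Big|\to0\qquad\text{as }M\to\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{hide}]
Fix a $k$-set $\K$, and let $\bar P$ be the law of $S(\K)$ over the choice of $\mat A_V$. We claim that $\bar P$ is within total variation distance $o(1)$ of $Q$. A Poisson number of balls with mean $m\ln2$ occupies a set with law exactly $Q$. By the central limit theorem, $\sum_{i\in\K}V_i$ can be coupled with this Poisson number so that whp they differ by $o(\sqrt m)$. By \eqref{llt}, such a change alters the law of the number of occupied rows by $o(1)$ in total variation. Given its size, the occupied set is uniform. This proves the claim.

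Let $\epsilon_n\to0$ sufficiently slowly. Let $\mathcal S$ be the set of integers $t$ such that $|t-m/2|\le\sqrt m\,L^{1/4}$ and $\bar P(z)\le(1+\epsilon_n)2^{-m}$ when $|z|=t$. Call $\K$ \emph{typical} if
\begin{enumerate}
\item[(T1)] $|S(\K)|\in\mathcal S$;
\item[(T2)] $V_i\le\log_2(n/k)$ for all $i\in\K$;
\item[(T3)] $|S(\mathcal B)|\le(1-2^{-|\mathcal B|/k}+\epsilon_n)m$ for all $\mathcal B\subseteq\K$.
\end{enumerate}
Whp (T1) holds by the claim, and (T2) holds by \eqref{smallindex}. For (T3), Markov's inequality shows that whp $\sum_{i\in\K}|V_i-w|\le kw^{2/3}=o(m)$. Given such $V_i$, the mean of $|S(\mathcal B)|$ is at most $(1-2^{-|\mathcal B|/k}+o(1))m$. By the bounded differences inequality for the balls, this mean is exceeded by $mL^{-1/4}$ with probability $\exp(-\Omega(k\sqrt L))$. A union bound over the $2^k$ sets $\mathcal B$ gives (T3).

We record one estimate. Suppose $\alpha\in[0,1]$, $t\in\mathcal S$ and $s\le\min\{t,(1-2^{-\alpha}+\epsilon_n)m\}$. Write $H$ for the binary entropy in bits, and put $x=2^{\alpha-1}$. By Stirling's formula, uniformly,
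\begin{equation}\label{entropy}
 \log_2\binom{m-s}{m-t}\ge\frac{H(x)}{2x}\,m-o(m)\ge(1-\alpha)m-o(m).
\end{equation}
The second inequality amounts to $x\ln x-(1-x)\ln(1-x)\ge0$ on $[1/2,1]$. This holds because the function is concave there and vanishes at both ends.

In the rest of the proof, norms and inner products are those of $L^2(Q)$. A superscript $\le d$ denotes orthogonal projection onto the polynomials of degree at most $d$. Put
\[
 g_\K(z)=2^m\,\ind[\K\text{ is typical and }S(\K)=z],
\]
and let $g$ be the average of $g_\K$ over all $k$-sets. Then $\langle g,1\rangle$ is the fraction of typical sets, and has mean $1-o(1)$.

It is enough to prove that
\begin{equation}\label{second}
 \E\|g^{\le d}\|^2\le1+o(1),
\end{equation}
with $d=ck\ln n$ for the first assertion and $d=m$ for the second. For then $\E\|g^{\le d}-1\|^2=o(1)$, so whp $\|g^{\le d}-1\|=o(1)$. The function $g/\langle g,1\rangle$ is the density of the disjunction of a uniformly chosen typical set. Cauchy--Schwarz now gives Definition \ref{defhide}, with $\mathcal T$ the family of typical sets.

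Let $g_b$ be the conditional expectation of $g_\K$ given the balls of $b$ specified columns of $\K$. Let $h_b$ be the probability that two independent uniform $k$-sets share exactly $b$ columns. Given the shared columns, the two corresponding functions are independent and identically distributed. Therefore
\begin{equation}\label{overlapsum}
 \E\|g^{\le d}\|^2=\sum_{b=0}^kh_b\,\E\|g_b^{\le d}\|^2,\qquad h_b\le\binom kb\Big(\frac kn\Big)^b .
\end{equation}
By (T1) we have $g_0\le1+\epsilon_n$, so the term $b=0$ is at most $1+o(1)$.

Now let $b\ge1$. If the $b$ columns violate (T2) or (T3), then $g_b=0$, so suppose they do not. Let $B$ be their disjunction and $s=|B|$. Let $P_B(t)$ be the conditional probability that $|S(\K)|=t$. Given its size, $S(\K)$ is a uniform superset of $B$. Since $\langle g_b,1\rangle\le1$,
\begin{equation}\label{gb}
 \|g_b\|^2\le\max_zg_b(z)\le\max_{t\in\mathcal S,\ t\ge s}\ 2^mP_B(t)\Big/\binom{m-s}{m-t}.
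\end{equation}
Fix a sufficiently small constant $\alpha_0\in(0,\delta/8]$.

First take $1\le b\le\alpha_0k$. By (T3), $s\le\alpha_0m$. The number of balls from the other $k-b$ columns that land outside $B$ has mean between $m/2$ and $m\ln2$, and variance $O(m)$. It lies in $[m/4,m]$ except with probability $O(1/m)$, so \eqref{llt} gives $P_B(t)=O(m^{-1/2})$. For $t\in\mathcal S$ we have $2^m/\binom mt\le\sqrt m\,\ee^{O(\sqrt L)}$, and
\[
 \binom mt\Big/\binom{m-s}{m-t}\le\Big(\frac m{t-s}\Big)^s\le2^{(1+4\alpha_0)s}.
\]
So \eqref{gb} is at most $n^{o(1)}2^{(1+4\alpha_0)s}$. Here $s$ is at most the sum of $b$ independent copies of $V$, and \eqref{smallindex} gives
\[
 \frac{k^2}{n}\,\E\Big[2^{(1+4\alpha_0)V}\,\ind[V\le\log_2(n/k)]\Big]\le n^{4\alpha_0-\delta}\le n^{-\delta/2}.
\]
As $h_b\le(k^2/n)^b$, these terms of \eqref{overlapsum} total at most $n^{o(1)}\sum_{b\ge1}n^{-\delta b/2}=o(1)$.

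Next take $b>\alpha_0k$. The total of these $h_b$ is at most $2^k(k/n)^{\alpha_0k}=\exp(-\Omega(k\ln n))$. Every Fourier coefficient of $g_b$ has absolute value at most $1$, so
\[
 \|g_b^{\le d}\|^2\le\sum_{i\le d}\binom mi\le2^{mH(d/m)}\qquad\text{for }d\le m/2 .
\]
If $d=ck\ln n$ with $c$ small enough, these terms total $o(1)$. This proves the first assertion.

For the second, write $b=\alpha k$. By \eqref{entropy} and \eqref{gb}, $\|g_b\|^2\le2^{\alpha m+o(m)}$, and so
\[
 h_b\,\E\|g_b\|^2\le2^{\alpha(m-k\log_2(n/k))+o(m)} .
\]
When $m\le(1-\delta)\log_2\binom nk$, this is $2^{-\Omega(m)}$ uniformly for $\alpha>\alpha_0$. Hence \eqref{second} holds with $d=m$.
\end{proof}

\section{Almost separability of the hiding matrices}\label{appsep}

Sets close to $\K$ are handled by the private-row argument of Coja-Oghlan et al.\ \cite{CGHL1}.

\begin{proof}[Proof of Corollary \ref{sepcor}(b)]
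Let $m=\lceil(1+\delta)k\log_2(n/k)\rceil$. For small $\delta$, \eqref{ratio} gives $m\le(1-\delta)M^*$. Take $V$ as in \eqref{Vchoice}. As in the proof of Theorem \ref{sharp}, whp $\mat A_V$ is $(ck\ln n)$-hiding.

By Markov's inequality, it remains to show that for a fixed $\K$, whp no other $k$-set $\L$ has $S(\L)=S(\K)$.

Let $i\in\K$. If the other columns of $\K$ occupy at most $(1/2+o(1))m$ rows, as (T1) requires, then each successive ball of column $i$ lands in an unoccupied row with probability at least $1/2-o(1)$. So for fixed $\tau\in(0,1/2)$, the probability that (T1) holds and $i$ has fewer than $\tau w$ private rows is at most $2^{-(1-H(\tau)-o(1))w}$. Now $w\ge\beta\ln n$ for large $n$, and $\beta\ln2>1/2>1-\beta$. If $\tau$ is small enough, then whp $\K$ is typical and each of its columns has at least $\tau w$ private rows. Condition on columns of $\K$ with these properties.

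Choose a constant $\alpha_1\in(0,1)$ with $\alpha_1^{\tau w}\le n^{-3}$, and write $r=|\K\setminus\L|$.

Suppose $1\le r\le\alpha_1k$. The columns of $\L\setminus\K$ throw at most $(1+o(1))rw\le\alpha_1m$ balls, and must occupy at least $\tau rw$ specified rows. This has probability at most $\alpha_1^{\tau rw}\le n^{-3r}$. There are at most $n^{2r}$ such sets $\L$, so they contribute $o(1)$ in total.

Suppose instead that $r=(1-\alpha)k>\alpha_1k$. Given its size, $S(\L)$ is a uniform superset of $S(\K\cap\L)$. By (T3) and \eqref{entropy}, it equals $S(\K)$ with probability at most $2^{-(1-\alpha)m+o(m)}$. The number of such sets $\L$ is
\[
 \binom nkh_{k-r}\le2^{(1-\alpha)k\log_2(n/k)+o(m)} .
\]
The product is $2^{-\Omega(m)}$ uniformly in $r$, so these sets also contribute $o(1)$.
\end{proof}

\end{document}
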